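# Quantization filters over an unbounded time horizon: uniform error bounds and sharp rates

Claude

*Autonomous unpublished manuscript*

We bound the error of quantization filters uniformly in time. For a signal with sub-Gaussian tails that mixes exponentially in the sense of couplings, a Wasserstein error $\varepsilon$ in each transition produces a mean Wasserstein error $O(\varepsilon)$ in the filter, at all times. No transition density, compactness or restriction on the signal-to-noise ratio is needed. For the marginal quantization of a stationary linear Gaussian signal, observed through a possibly nonlinear sensor, the filter error is bounded by the quantization error of a single random vector, and by its square for smooth sensors and test functions. Optimal grids of size $N$ then give the uniform rates $N^{-1/d}$ and $N^{-2/d}$, which no method using a fixed grid can improve. An example shows that mixing and a vanishing quantization error are not sufficient by themselves.

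*Keywords:* coupling; filter stability; nonlinear filtering; stationary signal; uniform approximation; vector quantization; Wasserstein distance

## 1. Introduction

We consider a signal $(X_k)_{k\ge1}$ which is a Markov chain in $\mathbb R^d$ with transitions $P_k$. Given the signal, the observations $Y_k\in\mathbb R^q$ are independent, with positive densities $g_k(X_k,\cdot)$. The quantity to be computed is the filter
$$\Pi_nf=\mathbb E[f(X_n)\mid Y_1,\dots,Y_n].$$
By convention $X_0=0$, and $P_1(x,\cdot)$ is the law of $X_1$ for every $x$.

Pagès and Pham (2005) approximate $\Pi_n$ by a filter $\hat\Pi_n$ carried by a finite grid, which is fitted off-line to the law of the signal. Their estimates have the form
$$|\Pi_nf-\hat\Pi_nf|\le \frac{K_g^n}{\phi_n(y)}\sum_{k\le n}B_k^n\,\|\Delta_k\|_p,$$
where $K_g$ bounds the likelihoods, $\phi_n$ is the density of the observations and $\Delta_k$ is a quantization error. Such a bound deteriorates exponentially with $n$. Their experiments suggest that the error itself remains stable. They attribute this to the mixing of the signal, and leave its justification open (Section 8.1 of their paper). The issue is basic for an off-line method, since one grid has to serve for a record of any length.

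Later work on quantization filters concerns a fixed horizon. Sellami (2010) obtained the order $N^{-2/d}$ for modified schemes, and Pagès and Sagna (2018) sharpened the original bounds. For other approximations, uniform estimates are known under strong minorization conditions (Del Moral and Guionnet 2001; Le Gland and Oudjane 2004). They are also known for certain non-compact models with informative observations (Oudjane and Rubenthaler 2005; Heine and Crisan 2008), and under contraction conditions on the prediction and correction steps (González *et al.* 2026). Budhiraja and Kushner (1999) and van Handel (2009) prove convergence of time averages, without a rate. The closest results on forgetting are the qualitative theorem of Tong and van Handel (2014), under an asymptotic coupling condition, and the Wasserstein contraction of Whiteley (2021), for linear signals and log-concave likelihoods.

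We measure errors by
$$D_1(\nu,\nu')=\sup_{[f]_{\rm Lip}\le1}|\nu f-\nu'f|,\qquad D_2(\nu,\nu')=\sup_{|\nabla f|\le1,\ |D^2f|\le1}|\nu f-\nu'f|.$$
Our first result, Theorem 4.1, says that the filter depends on the transitions in a Lipschitz way, uniformly in time. A one-step Wasserstein error $\varepsilon$ gives
$$\sup_n\mathbb E\,D_1(\Pi_n,\hat\Pi_n)\le C\varepsilon .$$
The transitions may be singular, the signal need not be ergodic in total variation, and $C$ depends only on the constants in the assumptions.

Our second result concerns the unmodified marginal quantization filter. For a non-degenerate stationary linear Gaussian signal and optimal grids of size $N$, Theorems 5.1 and 6.1 give
$$\sup_n\mathbb E\,D_1(\Pi_n,\hat\Pi_n)\asymp N^{-1/d},\qquad \sup_n\mathbb E\,D_2(\Pi_n,\hat\Pi_n)\asymp N^{-2/d},$$
the latter for smooth sensors. The first rate covers both models tested by Pagès and Pham, and the second covers their Kalman–Bucy model.

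There are two difficulties. First, the approximate filter receives data that its own model did not generate, and it can settle in a part of the grid that the signal almost never visits (Proposition 6.1). We control this by a relative entropy estimate, in the spirit of Clark *et al.* (1999), and the summation argument of Datko (1970). Second, a sharp rate requires errors to be forgotten in proportion to their size. We prove this by cancelling positive and negative masses, as in the zero–two law of Ornstein and Sucheston (1970), in a weighted metric like that of Hairer and Mattingly (2008). Without observations, the corresponding perturbation theory is that of Rudolf and Schweizer (2018).

Section 2 contains the assumptions and preliminary estimates. Section 3 converts local errors into uniform bounds. Sections 4 and 5 treat Markovian and marginal quantization, and Section 6 gives the sharp rates and the counterexample.

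As for notation, $\|\cdot\|_p$ is the $L^p$ norm and $W_p$ is the Wasserstein distance. The letter $C$ denotes constants that are independent of time and of the length of the time interval considered, unless a subscript says otherwise.

## 2. Assumptions and preliminaries

### 2.1. Assumptions

Set $U(x)=e^{a|x|^2}$ and $V(x)=e^{|x|}$. For two paths $X,X'$, write
$$s_k=1\wedge|X_k-X_k'|,\qquad r_k=1+|X_k|+|X'_k|,\qquad V_k=V(X_k)\vee V(X_k').$$
We assume that there are $a>0$, $K\ge1$ and $\theta,\kappa,\alpha\in(0,1)$ such that the following hold.

**(A1)** $P_kU(x)\le K\,U(\theta x)$ for all $k,x$.

**(A2)** There is a Markovian coupling $(X,X')$ of two copies of the signal such that, from every starting pair at any time $m$,
$$\mathbb E[s_kV_k^{1+\alpha}]\le K\kappa^{k-m}s_mV_m^{1-\alpha},\qquad k>m.$$

**(A3)** For all $k,x,x'$,
$$\int g_k(x,y)\log\frac{g_k(x,y)}{g_k(x',y)}\,dy\le K|x-x'|^2 .$$

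Decreasing $\alpha$, we may assume $\theta\le1-2\alpha$.

Consider any chain whose transitions satisfy (A1), started from $x$. After $k\ge1$ steps, Jensen's inequality gives
$$\mathbb E\,U(X_k)\le C\,U(\theta^kx),\qquad \mathbb E|X_k|^2\le\theta^{2k}|x|^2+C. \tag{2.1}$$
In particular $\mathbb E\exp\big(a(|X_k|-\theta|x|)_+^2\big)\le C$. Hence, for finite $p$,
$$\|V(X_k)\|_p\le C_pV(x)^\theta,\qquad \|X_k\|_p\le C_p(1+|x|). \tag{2.2}$$

**Remark 2.1.** Suppose that (A1) holds and that $W_p(P_k(x,\cdot),P_k(x',\cdot))\le\kappa|x-x'|$ for some $p>1$. Optimal couplings give $\|s_k\|_p\le\kappa^{k-m}s_mr_m$. Then (A2) follows, for small $\alpha$, from Hölder's inequality and (2.2). If all the kernels are carried by a fixed ball, $p=1$ suffices. This is the condition $[P]_{\rm Lip}<1$ in the notation of Pagès and Pham.

**Remark 2.2.** Contraction is not necessary. Let
$$X_k=F(X_{k-1})+\Sigma\xi_k,\qquad |F(x)|\le\theta_0|x|+C,\quad\theta_0<1, \tag{2.3}$$
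with $F$ Lipschitz, $\Sigma$ invertible, $(\xi_k)$ a Gaussian white noise and $X_1$ sub-Gaussian. Then (A1) holds for small $a$. Use the maximal coupling, and take $\alpha$ small. After one step, the mean of $\mathbf 1_{X\ne X'}(V(X)^{1+\alpha}+V(X')^{1+\alpha})$ equals
$$\int V^{1+\alpha}\,d|P(x,\cdot)-P(x',\cdot)|\le Cs_mV_m^{1-\alpha}.$$
It then decays geometrically, by Harris' theorem in the form of Hairer and Mattingly (2011). This gives (A2).

**Remark 2.3.** Let $(\eta_k)$ be a Gaussian white noise. Condition (A3) holds for $Y_k=h(X_k)+\sigma\eta_k$, with $h$ Lipschitz and any $\sigma>0$. It also holds for the volatility model $Y_k=\sigma(X_k)\eta_k$, with $\sigma$ Lipschitz and bounded away from zero.

### 2.2. Kernels and norms

A *block* is an interval of times $n+1,\dots,n+t$, which we relabel $1,\dots,t$. For a path $z$ and observations $y$ on the block, put $L(z,y)=\prod_{k=1}^tg_k(z_k,y_k)$ and
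$$G_yf(x)=\mathbb E[f(X_t)L(X,y)\mid X_1=x],\qquad H_y=P_1G_y.$$
Given the past observations, those of the block have density $\Pi_nH_y1$, and $\Pi_{n+t}=\Pi_nH_y/\Pi_nH_y1$. For a function $\Lambda(y)\ge0$, set
$$\langle\Lambda\rangle_z=\Big(\int\Lambda(y)^2L(z,y)\,dy\Big)^{1/2},\qquad [\Lambda]=\sup_z\frac{\langle\Lambda\rangle_z}{1+\max_k|z_k|}.$$

Let $\mathcal F_1$ be the set of locally Lipschitz $f$ with $|f(0)|\le1$ and $|\nabla f|\le V$. Let $\mathcal F_2$ be the set of $C^2$ functions in $\mathcal F_1$ with $|D^2f|\le V$. For a signed measure $\sigma$ integrating $V$, put $\|\sigma\|_{(j)}=\sup_{f\in\mathcal F_j}\sigma f$. Every $f\in\mathcal F_1$ satisfies $|f|\le V$, and $V\in\mathcal F_1$. Thus $\|\sigma\|_{(1)}=|\sigma V|$ when $\sigma$ has constant sign.

The distance $\varrho(x,x')=\|\delta_x-\delta_{x'}\|_{(1)}$ is the geodesic distance for the length element $V|dx|$. It lies between $e^{-1}$ and $2$ times $(1\wedge|x-x'|)(V(x)\vee V(x'))$. By Kantorovich–Rubinstein duality, every $\sigma$ can be written, with $\gamma\ge0$, as
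$$\sigma=\sigma(1)\delta_0+\int(\delta_x-\delta_{x'})\,d\gamma,\qquad |\sigma(1)|+\int\varrho\,d\gamma=\|\sigma\|_{(1)}. \tag{2.4}$$

**Lemma 2.1.** *For all paths $z,z'$ and points $\zeta,\zeta'$,*
$$\int\|L(z,y)\delta_\zeta-L(z',y)\delta_{\zeta'}\|_{(1)}\Lambda(y)\,dy\le C\Big(V(\zeta)\sum_k1\wedge|z_k-z_k'|+\varrho(\zeta,\zeta')\Big)\big(\langle\Lambda\rangle_z+\langle\Lambda\rangle_{z'}\big).$$

*Proof.* Write the difference as $(L-L')\delta_\zeta+L'(\delta_\zeta-\delta_{\zeta'})$. The squared Hellinger distance is at most the relative entropy, so (A3) gives
$$\int(\sqrt L-\sqrt{L'})^2dy\le2\wedge K\sum_k|z_k-z_k'|^2.$$
Factor $L-L'=(\sqrt L-\sqrt{L'})(\sqrt L+\sqrt{L'})$ and use the Cauchy–Schwarz inequality. □

**Lemma 2.2.** *Start the coupling of (A2) from $(x,x')$ at time 1. For $t\ge2$ and $1\le i,k\le t$,*
$$\mathbb E[s_kV_tr_i]\le C\kappa^k\varrho(x,x'). \tag{2.5}$$
*Moreover, for every block and every $\sigma$,*
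$$\|\sigma P_1\|_{(1)}\le C\|\sigma\|_{(1)},\qquad\int\|\sigma H_y\|_{(1)}dy\le C\|\sigma\|_{(1)}. \tag{2.6}$$

*Proof.* We have $r_i\le CV_i^\alpha$, and $\mathbb E[s_kV_k]\le C\kappa^k\varrho(x,x')$ by (A2). There are three cases.

- If $i<k$, the conditional mean of $s_kV_t$ at time $i$ is at most $C\kappa^{k-i}s_iV_i^{1-\alpha}$, by (2.2) and (A2).
- If $k\le i$ and $k<t$, the conditional mean of $V_tr_i$ at time $k$ is at most $CV_k^\theta r_k\le CV_k$.
- If $i=k=t$, apply (A2) directly.

This proves (2.5). The first part of (2.6) follows from (A2) and (2.2). By (2.4), Lemma 2.1 and (2.5), we have $\int\|\tau G_y\|_{(1)}dy\le C\|\tau\|_{(1)}$; for $t=1$, (2.5) is not needed. Take $\tau=\sigma P_1$. □

## 3. From local errors to uniform bounds

### 3.1. Method

An *approximate model* consists of:

- Borel sets $E_k\subset\mathbb R^d$, with $E_0=\{0\}$;
- transitions $\hat P_k$ from $E_{k-1}$ to $E_k$ which satisfy (A1);
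- maps $\mathrm{pr}_k:E_k\to\mathbb R^d$ with $|\mathrm{pr}_k(x)|\le|x|+K$.

Its filter, driven by the true observations, is defined by $\tilde\Pi_0=\delta_0$ and
$$\tilde\Pi_k(dx)\ \propto\ g_k(\mathrm{pr}_k(x),Y_k)\,(\tilde\Pi_{k-1}\hat P_k)(dx).$$
The output $\hat\Pi_k$ is the image of $\tilde\Pi_k$ under $\mathrm{pr}_k$. Let $\tilde H_y$ be the analogue of $H_y$ for this model, and set $\hat H_yf=\tilde H_y(f\circ\mathrm{pr}_t)$.

### 3.2. Error analysis

**Theorem 3.1.** *Assume (A1)–(A3). Let $r>1$ and $j\in\{1,2\}$. If $j=2$, assume also that $\|\sigma P_k\|_{(1)}\le K\|\sigma\|_{(2)}$ for all $k,\sigma$. There are $T\ge2$, $\varepsilon_0>0$ and $C$, depending only on $a,K,\theta,\kappa,\alpha,r$, with the following property.*

*Suppose that for each $n\ge0$ there is a non-negative $\psi_n\in\varepsilon_0\mathcal F_j$ such that*
$$\int\big(\|\delta_x(H_y-\tilde H_y)\|_{(j)}+\|\delta_x(H_y-\hat H_y)\|_{(j)}\big)\Lambda(y)\,dy\le\psi_n(x)[\Lambda] \tag{3.1}$$
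*for all $x\in E_n$, all $\Lambda\ge0$ and all blocks $n+1,\dots,n+t$ with $t\le T$. Then*
$$\sup_n\mathbb E\,D_j(\Pi_n,\hat\Pi_n)\le C\sup_n\|\psi_n(X_n)\|_r .$$

**Remark 3.1.** The local error is averaged under the law of the signal, which is known off-line. It need not be uniformly small.

The proof uses three lemmas. The first confines the approximate filter, the second shows that the exact filter forgets, and the third makes this forgetting proportional to the perturbation. Write $w(\nu)=(1+\log\nu U)^{1/2}$, so that $\int|x|\,d\nu\le Cw(\nu)$.

**Lemma 3.1.** *There is $\lambda<1$ such that the approximate filter, started from $\nu$ at the beginning of a block, satisfies, for every path $z$,*
$$\langle w(\tilde\Pi_t)\rangle_z\le C\lambda^tw(\nu)+C\sum_{k=1}^t\lambda^{t-k}(1+|z_k|).$$

*Proof.* Let $Y$ have density $L(z,\cdot)$. Put $m_k=\mathbb E\,w(\tilde\Pi_k)^2$ and $u_k=1+|z_k|^2$. Let $\ell_k$ be the density of $Y_k$ predicted by the approximate model, and let $I_k=\mathbb E\log(g_k(z_k,Y_k)/\ell_k(Y_k))$. We have
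$$\log\tilde\Pi_kU=\log\frac{\tilde\Pi_{k-1}\hat P_k\big(U\,g_k(\mathrm{pr}_k(\cdot),Y_k)\big)}{g_k(z_k,Y_k)}+\log\frac{g_k(z_k,Y_k)}{\ell_k(Y_k)}.$$
By Jensen's inequality and (A1), the conditional mean of the first term is at most $\log K+\theta^2\log\tilde\Pi_{k-1}U$. Therefore
$$m_k\le\theta^2m_{k-1}+C+I_k. \tag{3.2}$$

The product $\prod_{k=i+1}^t\ell_k$ is a mixture of path likelihoods, over the approximate chain $\tilde X$ started from $\tilde\Pi_i$. Convexity of relative entropy, (A3) and (2.1) give
$$\sum_{k=i+1}^tI_k\le K\sum_{k=i+1}^t\mathbb E|z_k-\mathrm{pr}_k(\tilde X_k)|^2\le C\Big(m_i+\sum_{k=i+1}^tu_k\Big).$$
Summing (3.2), we find $C_0>1$ such that $S_i=\sum_{k=i}^tm_k$ satisfies $S_i\le C_0(m_i+\sum_{k>i}u_k)$. Since $m_i=S_i-S_{i+1}$,
$$S_{i+1}\le\lambda^2S_i+\sum_{k>i}u_k,\qquad\lambda^2=1-1/C_0.$$
Iteration yields $m_t=S_t\le C\lambda^{2t}m_0+C\sum_k\lambda^{2(t-k)}u_k$. Take square roots. □

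We shall use two classical inequalities, the first due to Bretagnolle and Huber (1979). If $\mathcal H$ is the relative entropy of a density $\ell$ with respect to a density $\ell'$, then
$$\int\ell\wedge\ell'\ge\tfrac12e^{-\mathcal H},\qquad\int_A\ell\le\frac{\mathcal H+1}{\log(1/\int_A\ell')}. \tag{3.3}$$

**Lemma 3.2.** *For $\eta>0$ and $M\ge1$ there are $B,T_0$ such that, for all probability measures with $\nu U,\nu'U\le M$ and all blocks of length $t\ge T_0$,*
$$\int\min_{0\le c\le B}\|(\nu-c\nu')H_y\|_{(1)}\,dy\le\eta.$$

*Proof.* Run the coupling of (A2) from time 0. Put $L=L(X,\cdot)$ and $L'=L(X',\cdot)$, and let $\mathcal H$ be their relative entropy. Since $|X_k-X_k'|^2\le Cs_kV_k$,
$$\mathbb E\,\mathcal H\le C\,\mathbb EV_0,\qquad\mathbb E\varrho(X_t,X_t')\le C\kappa^t\,\mathbb EV_0. \tag{3.4}$$

*Step 1: domination.* Start from $\nu\otimes\nu'$. Apply (3.3) with $A=\{L>BL'\}$, and then the Cauchy–Schwarz inequality. This gives
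$$\begin{aligned}\int\big((\nu-B\nu')H_yV\big)_+dy&\le\mathbb E|V(X_t)-V(X_t')|+\mathbb E\Big[V(X_t')\int(L-BL')_+dy\Big]\\&\le C_M\big(\kappa^t+(\log B)^{-1/2}\big).\end{aligned}$$
Fix $B$ so that this is at most $\eta/3$ for large $t$.

*Step 2: cancellation.* Let $c\in[0,B]$ and $\eta'>0$. We claim that, for $t$ larger than a bound depending only on $M,B,\eta'$, the measure $(\nu-c\nu')H_y$ has constant sign up to a remainder $e^c_y$ with $\int\|e_y^c\|_{(1)}dy\le\eta'$.

Fix a centred ball $O$ of radius $R$, and cut time into rounds of length $S$. We construct positive measures $\nu_i^\pm$, depending on the observations up to time $iS$, starting from $\nu_0^+=\nu$ and $\nu_0^-=c\nu'$. Put $\beta_i=\nu_i^+(O)\wedge\nu_i^-(O)$. Let $\gamma_i$ be $\beta_i$ times the product of the normalized restrictions of $\nu_i^+$ and $\nu_i^-$ to $O$, with $\gamma_i=0$ if $\beta_i=0$. Run the coupling from $\gamma_i$ for one round, and set
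$$\nu_{i+1}^+=\nu_i^+H_y-\mathbb E_{\gamma_i}[(L\wedge L')\delta_{X_S}],\qquad\nu_{i+1}^-=\nu_i^-H_y-\mathbb E_{\gamma_i}[(L\wedge L')\delta_{X'_S}].$$
These measures are positive. They are dominated by the images of $\nu$ and $c\nu'$ under the kernel $H_y$ of the first $i+1$ rounds.

By (3.3) and (3.4), the integrated mass $\int\nu_i^+(1)\,dy$ decreases in this round by at least $c_R\int\beta_i\,dy$, where $c_R=\frac12\exp(-Ce^R)$. Hence, for any $J$, some $i<J$ satisfies $\int\beta_i\,dy\le1/(c_RJ)$. For this $i$, (2.1) gives
$$\int(\nu_i^+V)\wedge(\nu_i^-V)\,dy\le\frac{e^R}{c_RJ}+C(1+B)M\sup_{|x|\ge R}\frac{V(x)}{U(x)}. \tag{3.5}$$

In each round, the two removed measures differ by at most $Ce^R\kappa^S$ in integrated norm, by (3.4). Discard these differences for the first $i$ rounds. Discard also whichever of $\nu_i^\pm$ gives $V$ the smaller integral. What is left has constant sign, and keeps it at later times. By (2.6), the discarded terms contribute at any $t\ge JS$ at most $C$ times the sum of (3.5) and $Je^R\kappa^S$. Choosing $R$, then $J$, then $S$ proves the claim.

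*Step 3: proportionality.* Step 2 implies
$$\|(\nu-c\nu')H_y\|_{(1)}\le|(\nu-c\nu')H_yV|+2\|e_y^c\|_{(1)}.$$
Let $c$ range over $\{0,B/I,\dots,B\}$. The minimum of the first term on the right is at most $(B/I)\nu'H_yV+((\nu-B\nu')H_yV)_+$. The integral in the lemma is thus at most $C_MB/I+\eta/3+2(I+1)\eta'$. Choose $I$, then $\eta'$. □

**Lemma 3.3.** *For $\eta>0$ and $M\ge1$ there are $B,T_0$ such that, for every probability measure with $\nu U\le M$, every signed measure $\tau$ and every block of length $t\ge T_0$,*
$$\int\min_{|b|\le B\|\tau\|_{(1)}}\|\tau G_y-b\,\nu G_y\|_{(1)}\,dy\le\eta\|\tau\|_{(1)}.$$

*Proof.* The term $\tau(1)\nu$ can be absorbed in $b$, and $\|\tau-\tau(1)\nu\|_{(1)}\le C_M\|\tau\|_{(1)}$. By (2.4), it is therefore enough to treat $\tau=\delta_x-\delta_{x'}$. Put $\varrho=\varrho(x,x')$.

Start the coupling from $(x,x')$ at time 1. Split $y=(y',y'')$ after $m\ge2$ observations, and let $L,L'$ be the likelihoods of $y'$ along $X,X'$. With $\Omega_R=\{\max_{i\le m}r_i\le R\}$,
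$$\tau G_{y'}=\mathbb E[L'(\delta_{X_m}-\delta_{X_m'})]+\mathbb E[\mathbf 1_{\Omega_R^c}(L-L')\delta_{X_m}]+\sigma_{y'},$$
where $\sigma_{y'}=\mathbb E[\mathbf 1_{\Omega_R}(L-L')\delta_{X_m}]$. By Lemmas 2.1 and 2.2, the first two terms have integrated norms at most $C\kappa^m\varrho$ and $Cm\varrho/R$. Also $\int|\sigma_{y'}|V\,dy'\le C\varrho$.

Write $\nu G_{y'}=\ell(y')\nu_{y'}$, where $\ell$ is a density and $\nu_{y'}$ is a probability measure. Let
$$A=\big\{y':\ |\sigma_{y'}|(1)>R'\varrho\,\ell(y')\ \text{ or }\ \nu_{y'}U>R'\big\}.$$
Markov's inequality gives $\int_A\ell\le CM/R'$. On $\Omega_R$, the relative entropies of $L$ and $L'$ with respect to $\ell$ are bounded in terms of $m,R,M$, by convexity and (A3). Given $\eta'>0$, (3.3) allows us to choose $R'$ so that $\langle\mathbf 1_A\rangle_X+\langle\mathbf 1_A\rangle_{X'}\le\eta'$ on $\Omega_R$. Lemmas 2.1 and 2.2 then give
$$\int_A|\sigma_{y'}|V\,dy'\le C\eta'\varrho .$$
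For $y'\in A$, take $b=0$.

For $y'\notin A$, apply Lemma 3.2 on the remaining times, with tolerance $\eta'$, to $\delta_\zeta$ and $\nu_{y'}$, where $|\zeta|\le R$. Let $c(\zeta,y)\in[0,B']$ be the smallest minimizer, and take
$$b=\ell(y')^{-1}\int c(\zeta,y)\,\sigma_{y'}(d\zeta).$$
Then $|b|\le B'R'\varrho$, and
$$\int\|\sigma_{y'}H_{y''}-b\,\nu G_y\|_{(1)}\,dy''\le\eta'|\sigma_{y'}|(1).$$
The other terms are propagated by (2.6). The total is at most $C(\kappa^m+m/R+\eta')\varrho$. Choose $m$, then $R$ and $\eta'$. □

**Proof of Theorem 3.1.** Define
$$\Phi_n=\min_{c\in\mathbb R}\|\Pi_n-c\tilde\Pi_n\|_{(j)},\quad w_n=w(\tilde\Pi_n),\quad e_n=\mathbb E\Phi_n,\quad e_n'=\mathbb E[\Phi_nw_n].$$
Conditioning on the signal and using Lemma 3.1, we see that $\mathbb E[w_n\mid X]$ is bounded in every $L^p$, uniformly in $n$. Since $\Phi_n\le\Pi_nV$, the numbers $e_n\le e_n'$ are finite. By Hölder's inequality,
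$$\varepsilon:=\sup_n\mathbb E[\Pi_n(\psi_n)w_n]=\sup_n\mathbb E[\psi_n(X_n)w_n]\le C\sup_n\|\psi_n(X_n)\|_r .$$
We also record that, for every approximate model,
$$\sup_n\mathbb E\,D_j(\Pi_n,\hat\Pi_n)\le\sup_n\mathbb E\big[|X_n|+Cw_n\big]\le C. \tag{3.6}$$

Condition on the observations up to time $n$. Let $c$ attain $\Phi_n$, and put $\sigma=\Pi_n-c\tilde\Pi_n$. On the next block, for any $b=b(y)$,
$$(\Pi_nH_y1)\,\Phi_{n+t}\le\|\sigma H_y-b\tilde\Pi_nH_y\|_{(1)}+|c+b|\,\|\tilde\Pi_n(H_y-\tilde H_y)\|_{(j)}. \tag{3.7}$$
Since $\psi_n\in\varepsilon_0\mathcal F_j$,
$$|c|\,\tilde\Pi_n\psi_n\le\Pi_n\psi_n+\varepsilon_0\Phi_n. \tag{3.8}$$
Moreover, $\tau=\sigma P_{n+1}$ satisfies $\|\tau\|_{(1)}\le C\Phi_n$.

First take $b=0$ and multiply (3.7) by $\Lambda=w_{n+t}$. Lemma 3.1 gives $[\Lambda]\le Cw_n$. Combined with (2.4) and Lemmas 2.1 and 2.2, it also gives
$$\int\|\tau G_y\|_{(1)}\Lambda\,dy\le C(1+\lambda^tw_n)\|\tau\|_{(1)},\qquad t\ge2.$$
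By (3.1) and (3.8), we obtain
$$e'_{n+t}\le C_1e_n+C_1(\lambda^t+\varepsilon_0)e_n'+C_1\varepsilon,\qquad2\le t\le T, \tag{3.9}$$
with $C_1\ge1$ independent of $T$. When $n=0$ we have $\sigma=0$, so $e'_t\le C_1\varepsilon$ for $0\le t\le T$.

Next take $t=T$ and $\Lambda=1$. On $\{w_n\le M\}$, choose $b$ by Lemma 3.3, applied to $\tau$ and $\tilde\Pi_nP_{n+1}$. Then $|b|\tilde\Pi_n\psi_n\le C_{\eta,M}\varepsilon_0\Phi_n$. On $\{w_n>M\}$, take $b=0$ and use (2.6) and $1\le w_n/M$. After enlarging $C_1$, independently of $\eta,M,T$, we get for $T\ge T_0(\eta,M)$
$$e_{n+T}\le(C_1\eta+C_{\eta,M}\varepsilon_0)e_n+\frac{C_1}Me_n'+\varepsilon. \tag{3.10}$$

Choose $M=32C_1^2$ and $\eta=1/(8C_1)$. Then choose $T\ge T_0$ with $C_1\lambda^T\le1/8$, and finally $\varepsilon_0$ small. By (3.9) and (3.10), the sequence $v_n=e_n+e_n'/(8C_1)$ satisfies
$$v_{n+T}\le\tfrac12v_n+2\varepsilon.$$
Hence $\sup_ne_n'\le C\varepsilon$.

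Repeat the derivation of (3.9) with $\hat H_y$, on the last two steps, or on the first step if $n=1$. This gives $\mathbb E[\hat\Phi_nw_n]\le C\varepsilon$, where $\hat\Phi_n=\min_c\|\Pi_n-c\hat\Pi_n\|_{(j)}$. If $\hat\sigma$ is the minimizing difference, then
$$\Pi_nf-\hat\Pi_nf=\hat\sigma f-\hat\sigma(1)\hat\Pi_nf.$$
Normalizing test functions by $f(0)=0$, we conclude that $D_j(\Pi_n,\hat\Pi_n)\le C\hat\Phi_nw_n$. □

## 4. Perturbed transitions and Markovian quantization

### 4.1. Method

In this section $\mathrm{pr}_k$ is the identity, so $\hat\Pi_n$ is obtained by putting $\hat P_k$ in place of $P_k$ in the filtering recursion. For Markovian quantization on grids $\Gamma_k$, the measure $\hat P_k(x,\cdot)$ is the image of $P_k(x,\cdot)$ under the nearest-neighbour projection $\mathrm{Proj}_{\Gamma_k}$. For marginal quantization, $\hat P_k$ is the conditional law of $\mathrm{Proj}_{\Gamma_k}(X_k)$ given $\mathrm{Proj}_{\Gamma_{k-1}}(X_{k-1})$.

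### 4.2. Error analysis

**Theorem 4.1.** *Assume (A1)–(A3), and let the kernels $\hat P_k$ also satisfy (A1). Suppose that, for some $p\in(1,2]$,*
$$W_p\big(P_k(x,\cdot),\hat P_k(x,\cdot)\big)\le\varepsilon\,U(x)^{1/2},\qquad k\ge1,\ x\in E_{k-1}.$$
*Then*
$$\sup_n\mathbb E\,D_1(\Pi_n,\hat\Pi_n)\le C\varepsilon,$$
*where $C$ depends only on $a,K,\theta,\kappa,\alpha,p$. If all the kernels are carried by a fixed ball, one may take $p=1$, with $C$ depending also on the ball.*

*Proof.* On a block of length $t\le T$, replace the transitions one at a time. The $k$th difference compares two chains started from $x$, which we couple as follows. They coincide and follow $\hat P$ up to time $k-1$. Their steps under $P_k$ and $\hat P_k$ are coupled optimally. Afterwards they follow the coupling of (A2).

By Lemma 2.1, and Lemma 2.2 applied conditionally at time $k$, this difference contributes to (3.1) at most
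$$C_T[\Lambda]\,\mathbb E\Big[s_kV_k\sum_{i\le k}r_i\Big].$$
By (2.1), $\|s_k\|_p\le C\min(1,\varepsilon U(x)^{1/2})$. Hölder's inequality and (2.2) therefore give (3.1) with
$$\psi_n=\psi=C_T\min(1,\varepsilon U^{1/2})\,V^{1-\alpha}.$$
In the bounded case $V_k$ and $r_i$ are bounded, so $p=1$ is enough.

We have $|\nabla\psi|\le(1+a|x|)\psi$. Thus $\psi\in\varepsilon_0\mathcal F_1$ for small $\varepsilon$. Also $\|\psi(X_n)\|_{3/2}\le C_T\varepsilon$, by (2.1). Theorem 3.1 gives the result for small $\varepsilon$, and (3.6) covers the other values. □

**Corollary 4.1.** (a) *There are grids $\Gamma^N$ of at most $N$ points, depending only on $d$ and $N$, such that Markovian quantization of any model satisfying (A1)–(A3) gives, for large $N$,*
$$\sup_n\mathbb E\,D_1(\Pi_n,\hat\Pi_n)\le CN^{-1/d}.$$

(b) *Assume (A3) and $[P]_{\rm Lip}<1$, and let the $P_k$ be carried by a fixed ball. If the grids are $\varepsilon$-nets of this ball, both quantization methods satisfy $\sup_n\mathbb E\,D_1(\Pi_n,\hat\Pi_n)\le C\varepsilon$.*

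*Proof.* (a) Let $h$ be small. For each $l\ge0$ with $2^l\le1/h$, take a maximal $h2^{3l/2}$-separated subset of the centred ball of radius $2^l$. The union $\Gamma$ has at most $C_dh^{-d}$ points. Treating separately the points inside and outside the largest ball, we obtain
$$|z-\mathrm{Proj}_\Gamma z|\le4h(1+|z|)^2,\qquad|\mathrm{Proj}_\Gamma z|\le|z|+C\sqrt h\,(1+|z|).$$
For small $h$, the second inequality shows that both $P_k$ and $\hat P_k$ satisfy (A1) with $(a,\theta)$ replaced by $(\theta a,\sqrt\theta)$ and a larger $K$. The first gives a $W_2$ error at most $Ch(1+|x|)^2$. Apply Theorem 4.1 with $h\asymp N^{-1/d}$.

(b) Both methods have one-step $W_1$ error at most $2\varepsilon$. Use Remark 2.1 and the case $p=1$. □

## 5. Marginal quantization of a stationary signal

### 5.1. Method

Let $(X_k)_{k\ge1}$ be the stationary solution of (2.3), with transition $P$ and law $\mu$. We assume that $F$ is $C^2$, with bounded first and second derivatives. Let $X$ have law $\mu$.

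A *stationary quantizer* is a finite Borel partition into cells $C_i$ of positive mass, together with their centroids $x^i=\mathbb E[X\mid X\in C_i]$. We write $\hat x=x^i$ for $x\in C_i$. The marginal quantization filter is $\hat\Pi_n=\sum_i\hat\Pi_n^i\delta_{x^i}$, where $\hat\Pi_1^i\propto g_1(x^i,Y_1)\mu(C_i)$ and
$$\hat\Pi_n^i\ \propto\ g_n(x^i,Y_n)\sum_l\hat\Pi_{n-1}^l\,\mathbb P(X_2\in C_i\mid X_1\in C_l).$$
We use two further conditions.

**(A4)** $\mathbb E[U(X)\mid X\in C_i]\le K\inf_{C_i}U$ for every $i$.

**(A5)** The functions $g_k(\cdot,y)$ are $C^2$, and $\int(|\nabla_xg_k|^2+|D_x^2g_k|^2)/g_k\,dy\le K$ for all $k,x$.

### 5.2. Error analysis

**Theorem 5.1.** *Assume (A3) and (A4). For every $p>1$,*
$$\sup_n\mathbb E\,D_1(\Pi_n,\hat\Pi_n)\le C\|X-\hat X\|_p .$$
*If (A5) also holds, then for every $p>2$,*
$$\sup_n\mathbb E\,D_2(\Pi_n,\hat\Pi_n)\le C\|X-\hat X\|_p^2 .$$
*The constants depend on the quantizer only through the constants in (A4).*

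**Remark 5.1.** Condition (A4) can be checked off-line. We shall see in Section 6 that it is automatic for linear signals and convex cells. In that case the theorem applies to locally optimal grids as well as to optimal ones.

*Proof.* Let $Q(z,\cdot)$ be $\mu$ conditioned on the cell of $z$. Take $\hat P_k=P_kQ$ and $\mathrm{pr}_k(z)=\hat z$. Induction gives $\tilde\Pi_n=\sum_i\hat\Pi_n^i\mu(\cdot\mid C_i)$, so the output of this approximate model is the marginal quantization filter.

Condition (A4), which persists when $a$ is decreased, reads $QU\le KU$. Thus $\hat P_k$ satisfies (A1), and Jensen's inequality gives $|\hat z|\le|z|+C$. Differentiating the Gaussian transition density gives
$$|D^iPf(x)|\le C\,\mathbb E\big[(1+|\xi|^2)\,|f(F(x)+\Sigma\xi)|\big],\qquad i\le2. \tag{5.1}$$
Hence $P\mathcal F_1\subset C\mathcal F_2$, and Theorem 3.1 is available for $j=1$ and $j=2$.

On a block, let $Z_0'=x$, and draw successively $Z_k\sim P(Z'_{k-1},\cdot)$ and $Z_k'\sim Q(Z_k,\cdot)$. Put
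$$\Delta=\max_{1\le k\le T}\big(|Z_k-\hat Z_k|+|Z_k'-\hat Z_k|\big),\qquad Z^*=\max_{1\le k\le T}|Z_k|\vee|Z_k'|.$$
We first prove (3.1) with
$$\psi(x)=C_T(1+|x|^2)\,\mathbb E_x\big[\Delta^j(1+Z^*)^2e^{Z^*}\big]. \tag{5.2}$$
For the initial block the first transition is $\mu$ instead of $P(x,\cdot)$, and the same estimates apply.

Replace the steps one at a time. The $k$th term of $(H_y-\tilde H_y)f(x)$ is
$$\mathbb E_x\Big[\prod_{i<k}g_i(\hat Z_i,y_i)\,\big(g(Z_k)u(Z_k)-g(\hat Z_k)u(Z_k')\big)\Big], \tag{5.3}$$
where $g=g_k(\cdot,y_k)$ and
$$u(\zeta)=\mathbb E\Big[f(X_t)\prod_{i>k}g_i(X_i,y_i)\ \Big|\ X_k=\zeta\Big].$$
For $\hat H_y$, the only change is that $u(Z_t')$ becomes $u(\hat Z_t)$ in the last term.

*Step 1: first order.* Continue (2.3) from $Z_k$ and from $Z'_k$ with the same noise. The two paths in (5.3), and their terminal points, are within $C_T\Delta$ of each other. Lemma 2.1 and (2.2) bound the contribution to (3.1) by $C_T[\Lambda]\,\mathbb E_x[\Delta(1+Z^*)e^{Z^*}]$. This gives (5.2) for $j=1$.

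*Step 2: second order.* Condition on the chain up to $Z'_{k-1}=x'$, drop the index $k$, and put $v=gu$. The last factor of (5.3) equals
$$\nabla v(\hat Z)\cdot(Z-\hat Z)+\big[v(Z)-v(\hat Z)-\nabla v(\hat Z)\cdot(Z-\hat Z)\big]-g(\hat Z)\big[u(Z')-u(\hat Z)\big].$$
The second term is a second-order Taylor remainder. The third is one too after averaging, because $\mathbb E[Z'\mid Z]=\hat Z$.

For the first term, let $\varphi=dP(x',\cdot)/d\mu$. The measure $\mu(dz)Q(z,dz')$ is symmetric, so
$$\mathbb E[\nabla v(\hat Z)\cdot(Z-\hat Z)]=\frac12\iint(\varphi(z)-\varphi(z'))\,\nabla v(\hat z)\cdot(z-z')\,\mu(dz)Q(z,dz'). \tag{5.4}$$
The logarithmic gradient of the density of $\mu$ at $z$ is bounded by
$$C\,\mathbb E\big[|\Sigma^{-1}(z-F(X_1))|\ \big|\ X_2=z\big]\le C\,\mathbb E|\Sigma^{-1}(z-F(X_1))|.$$
Indeed, the conditioning reweights by a decreasing function of the integrand; compare Polyanskiy and Wu (2016). Therefore $|\nabla\log\varphi(z)|\le C(1+|x'|+|z|)$. Using
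$$|\varphi(z)-\varphi(z')|\le(\varphi(z)+\varphi(z'))\,|\log\varphi(z)-\log\varphi(z')|,$$
we bound the modulus of (5.4) by $C\,\mathbb E[\Delta^2(1+|x'|+|Z|+|Z'|)\,|\nabla v(\hat Z)|]$.

Write $\bar g=g+|\nabla g|+|D^2g|$ and $\bar u=|u|+|\nabla u|+|D^2u|$. Each of the three contributions is now bounded by the mean of
$$C\Delta^2(1+|x|+Z^*)\,\bar g(\zeta_1)\,\bar u(\zeta_2).$$
Here $\zeta_1,\zeta_2$ are random points in the convex hull of $Z,Z',\hat Z$, given by the integral form of Taylor's formula. They do not depend on $f$ or $y$. By (5.1), for almost every $y$ and all $f\in\mathcal F_2$,
$$\bar u(\zeta)\le C\,\mathbb E\Big[(1+|\xi_{k+1}|^2)V(X_t)\prod_{i>k}g_i(X_i,y_i)\ \Big|\ X_k=\zeta\Big].$$
For $k=t$ this follows from the definition of $\mathcal F_2$. Finally, (A5) and the Cauchy–Schwarz inequality give, for every path $z$,
$$\int\Lambda(y)\,\bar g(z_k)\prod_{i\ne k}g_i(z_i,y_i)\,dy\le C\langle\Lambda\rangle_z\le C[\Lambda](1+\max_i|z_i|).$$
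Averaging the later signal steps by (2.2) gives (5.2) for $j=2$.

*Step 3: size of $\psi$.* The function (5.2) has the form $(1+|x|^2)Ph(x)$ with $h\ge0$, and $\Delta\le C(1+Z^*)$. Thus (5.1), (2.2) and Hölder's inequality yield
$$\psi+|\nabla\psi|+|D^2\psi|\le C_TV(x)^{1-\alpha}\big(\mathbb E_x[1\wedge\Delta]\big)^{1/2}.$$
Outside a fixed ball, this is at most $\varepsilon_0V$. For $x$ in that ball, the laws $P(x,\cdot)$ are uniformly absolutely continuous with respect to $\mu$. When $Z_1$ has law $\mu$, so do all the $Z_k$ and $Z_k'$, and then
$$\|\Delta\|_p\le2T\|X-\hat X\|_p.$$
It follows that $\psi\in\varepsilon_0\mathcal F_2$ once $\|X-\hat X\|_p$ is small.

For $1<r<p/j$, stationarity and the inequalities of Jensen and Hölder give $\|\psi(X)\|_r\le C_T\|X-\hat X\|_p^j$. Theorem 3.1 completes the proof for small quantization errors, and (3.6) covers the others. □

## 6. Convergence of the quantized filters: sharp rates and a counterexample

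### 6.1. Application to linear Gaussian signals

We recall two facts. Quadratic optimal quantizers are stationary (Graf and Luschgy 2000). For a non-degenerate Gaussian vector, those of size $N$ satisfy $\|X-\hat X\|_p\le C_pN^{-1/d}$ for every $p<d+2$ (Graf *et al.* 2008).

**Theorem 6.1.** *Let $X_k=AX_{k-1}+\Sigma\xi_k$ be stationary, with $\Sigma$ invertible and $A$ of spectral radius less than one. Assume (A3). Then Theorem 5.1 applies, with the same constants, to all stationary quantizers with convex cells. For quadratic optimal grids of size $N$,*
$$cN^{-j/d}\le\mathbb E\,D_j(\Pi_n,\hat\Pi_n)\le CN^{-j/d}\qquad\text{for all }n,N\ge1,$$
*with $j=1$, and also with $j=2$ under (A5). The lower bounds hold for every approximation carried by a deterministic set of $N$ points.*

*Proof.* A linear change of coordinates preserves convexity and centroids, and changes the distances by bounded factors. We may thus take $\mu=\mathcal N(0,I)$. Then $AA^{\mathsf T}+\Sigma\Sigma^{\mathsf T}=I$, so $\|A\|<1$ and (2.3) holds.

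To verify (A4), let $z$ be the point of the closure of $C_i$ nearest to the origin. Put $\chi(x)=|x|^2-|z|^2$ and $\beta=1-2a>0$. The map $x\mapsto z+\beta(x-z)$ sends the closed cell into itself, and $\chi(z+\beta(x-z))\le\beta\chi(x)$ by convexity. Hence
$$\int_{C_i}e^{-\chi/2}dx\ge\beta^d\int_{C_i}e^{-\beta\chi/2}dx.$$
This is (A4) with constant $\beta^{-d}$. The upper bounds follow from Theorem 5.1, with $2<p<d+2$.

For the lower bounds, divide $[0,1]^d$ into $m^d$ equal cubes, with $m=\lceil(2N)^{1/d}\rceil$. At least half of them have no grid point in their interior. In each of these place a rescaled copy of a fixed smooth non-negative bump, of height $cm^{-j}$. The sum $f$ is admissible for $D_j$ and vanishes on the grid, whereas $\mathbb E\,\Pi_nf=\mu f\ge c'm^{-j}$. □

### 6.2. Mixing alone is not enough

Some control of the tails of the quantized chain is necessary. Without it, the data may persistently favour a remote and finely resolved part of the grid.

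**Proposition 6.1.** *There is a stationary model in $\mathbb R^2$, generated by $\frac12$-Lipschitz random maps and satisfying (A1)–(A3), with the following property. For some grids $\Gamma_l$ whose quantization errors tend to zero in every $L^p$, the marginal quantization filters satisfy*
$$\liminf_{l\to\infty}\ \liminf_{n\to\infty}\ \mathbb E\,D_1(\Pi_n,\hat\Pi_n)\ge\tfrac14 .$$

*Proof.* Let $X_k=(S_k,R_k)$, where the $S_k$ are independent and uniform on $[0,1]$. Set
$$R_k=\max(R_{k-1}/2,J_k),\qquad Y_k=S_k+\eta_k.$$
The $\eta_k$ are standard Gaussian, and all the noises are independent. The variable $J_k$ equals $t_l$ with probability $e^{-t_l^2}$, for $l\ge1$, and equals $0$ otherwise. The powers of two $2=t_1<t_2<\cdots$ are chosen below. Conditions (A1)–(A3) hold, by Remarks 2.1 and 2.3.

Let $\mathcal G_l=\{0,1/l,\dots,1\}$. Let $\ell$ be the density of $Y_1$, and $\ell_l$ that of $\mathrm{Proj}_{\mathcal G_l}(S_1)+\eta_1$. These densities differ. By (A3), a sufficiently fine grid $\mathcal G_l'\subset[0,1]$ has a density $\ell_l'$ which is strictly closer to $\ell$ in relative entropy. The independent ratios $\omega_k=\ell_l(Y_k)/\ell_l'(Y_k)$ then satisfy $\mathbb E\log\omega_k<0$. We can therefore choose $\beta\in(0,1)$ so small that
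$$\mathbb E\log\frac{\omega_1}{1-\beta}<0,\qquad\mathbb P\Big(\beta\sum_{k\ge1}\prod_{i\le k}\frac{\omega_i}{1-\beta}<1\Big)>\frac12. \tag{6.1}$$
Choose an integer $m\ge2/\beta$, and set $t_{l+1}=2^mt_l$ and
$$\Gamma_l=\big(\mathcal G_l\times\{0,1/l,\dots,t_l\}\big)\cup\big(\mathcal G_l'\times\{2t_l\}\big).$$
The quantization errors tend to zero. Since $R_k$ is zero or a power of two, $X_k$ projects onto the upper row exactly when $R_k>t_l$.

Put $u=\mathbb P(J_1>t_l)$. Looking at the last $m$ jumps gives $\mathbb P(R_1>t_l)\ge1-(1-u)^m\ge mu/2$. By stationarity, exits from the upper row have the same probability as entries, which is at most $u$. Thus the quantized chain leaves that row with probability at most $2/m\le\beta$ per step.

Let $O_n$ be the odds, under $\hat\Pi_n$, against the upper row. The first coordinate is drawn afresh at each step, so
$$O_n\le\omega_n\frac{O_{n-1}+\beta}{1-\beta}.$$
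By (6.1), $\liminf_n\mathbb P(O_n\le1)\ge1/2$. For $f(s,r)=1\wedge(r-t_l)_+$, this gives $\liminf_n\mathbb E\,\hat\Pi_nf\ge1/4$. On the other hand, $\mathbb E\,\Pi_nf\le\mathbb P(R_1>t_l)$, which tends to zero with $l\to\infty$. □

## References

Bretagnolle, J. and Huber, C. (1979) Estimation des densités: risque minimax. *Z. Wahrsch. Verw. Gebiete*, **47**, 119–137.

Budhiraja, A. and Kushner, H.J. (1999) Approximation and limit results for nonlinear filters over an infinite time interval. *SIAM J. Control Optim.*, **37**, 1946–1979.

Clark, J.M.C., Ocone, D.L. and Coumarbatch, C. (1999) Relative entropy and error bounds for filtering of Markov processes. *Math. Control Signals Systems*, **12**, 346–360.

Datko, R. (1970) Extending a theorem of A.M. Liapunov to Hilbert space. *J. Math. Anal. Appl.*, **32**, 610–616.

Del Moral, P. and Guionnet, A. (2001) On the stability of interacting processes with applications to filtering and genetic algorithms. *Ann. Inst. H. Poincaré Probab. Statist.*, **37**, 155–194.

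González, F., Akyildiz, Ö.D., Crisan, D. and Míguez, J. (2026) An operator-theoretic analysis of nonlinear filtering under model misspecification. Preprint, arXiv:2607.11378.

Graf, S. and Luschgy, H. (2000) *Foundations of Quantization for Probability Distributions*, Lecture Notes in Math. 1730. Berlin: Springer-Verlag.

Graf, S., Luschgy, H. and Pagès, G. (2008) Distortion mismatch in the quantization of probability measures. *ESAIM Probab. Stat.*, **12**, 127–153.

Hairer, M. and Mattingly, J.C. (2008) Spectral gaps in Wasserstein distances and the 2D stochastic Navier–Stokes equations. *Ann. Probab.*, **36**, 2050–2091.

Hairer, M. and Mattingly, J.C. (2011) Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, pp. 109–117. Basel: Birkhäuser.

Heine, K. and Crisan, D. (2008) Uniform approximations of discrete-time filters. *Adv. Appl. Probab.*, **40**, 979–1001.

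Le Gland, F. and Oudjane, N. (2004) Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters. *Ann. Appl. Probab.*, **14**, 144–187.

Ornstein, D. and Sucheston, L. (1970) An operator theorem on $L_1$ convergence to zero with applications to Markov kernels. *Ann. Math. Statist.*, **41**, 1631–1639.

Oudjane, N. and Rubenthaler, S. (2005) Stability and uniform particle approximation of nonlinear filters in case of non ergodic signals. *Stoch. Anal. Appl.*, **23**, 421–448.

Pagès, G. and Pham, H. (2005) Optimal quantization methods for nonlinear filtering with discrete-time observations. *Bernoulli*, **11**, 893–932.

Pagès, G. and Sagna, A. (2018) Improved error bounds for quantization based numerical schemes for BSDE and nonlinear filtering. *Stochastic Process. Appl.*, **128**, 847–883.

Polyanskiy, Y. and Wu, Y. (2016) Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inform. Theory*, **62**, 3992–4002.

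Rudolf, D. and Schweizer, N. (2018) Perturbation theory for Markov chains via Wasserstein distance. *Bernoulli*, **24**, 2610–2639.

Sellami, A. (2010) Quantization based filtering method using first order approximation. *SIAM J. Numer. Anal.*, **47**, 4711–4734.

Tong, X.T. and van Handel, R. (2014) Conditional ergodicity in infinite dimension. *Ann. Probab.*, **42**, 2243–2313.

van Handel, R. (2009) Uniform time average consistency of Monte Carlo particle filters. *Stochastic Process. Appl.*, **119**, 3835–3861.

Whiteley, N. (2021) Dimension-free Wasserstein contraction of nonlinear filters. *Stochastic Process. Appl.*, **135**, 31–50.
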